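# Where Sequential Feature Recovery Ends: Optimal Overlaps and Rates in a Solvable Hierarchical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many features can be recovered in the hierarchical power-law model of Wortsman Zurich et al. (2026), whose label depends on $d_1=d^\varepsilon$ random directions in a Hermite feature space of dimension $D\asymp d^q$. Their recovery theorem assumes $\varepsilon<q/2$ for technical reasons. We show that this is an information-theoretic boundary: no estimator weakly recovers the $k$-th direction once $k\gg\sqrt D$, even from infinitely many noiseless samples. Past this point, for weights decaying as $k^{-\gamma}$, the optimal squared overlap is asymptotic to $4\gamma^2D/(\pi^2k^2)$. For the identity readout and every $\varepsilon<q$, a convex program attains this overlap. When $\gamma>1/2$, the same program has prediction error $(n/D)^{1-2\gamma}$ up to logarithms, and we prove a matching lower bound for all estimators. The optimal exponent is thus $2\gamma$ times the spectral one, and the scaling law continues after individual features have stopped being recoverable.

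## 1 Introduction

A common explanation of neural scaling laws is that a network acquires the features of its target one at a time, strongest first. How long can this go on?

We answer this question in the model of Wortsman Zurich, Tabanelli, Dandi, Krzakala and Loureiro (2026), cited as [WZ]. The label is a function of a weighted sum of squares of $d^\varepsilon$ random degree-$q$ features, and the $k$-th weight has size proportional to $k^{-\gamma}$. [WZ] analyze a spectral algorithm that finds the features in order of strength, and obtain the error $(n/d^q)^{-1+1/(2\gamma)}$ for $\gamma>1/2$. Their recovery theorem requires $\varepsilon<q/2$, a condition they describe as technical. One might expect it to relax to $\varepsilon<q$, since the features remain nearly orthonormal in that whole range.

We show that it cannot be relaxed. Many teachers compute the same function, and only the Gaussian prior distinguishes between them. The prior stops singling out the $k$-th feature at $k\asymp d^{q/2}$. To quantify this, we integrate by parts along the transformations that preserve the target. This gives a nearly closed linear equation for the posterior overlaps, which we solve.

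Our **main contributions** are the following.

- We locate the end of feature recovery at $k\approx\sqrt D$ and compute the optimal overlap beyond it, including the constant. The bound covers every estimator, sample size and readout.
- For the identity readout, we attain this overlap with a convex program. The main step is the exact recovery of a hidden Gram matrix for every $\varepsilon<q$, from a nearly optimal number of samples.
- For the same readout and $\gamma>1/2$, we show that the optimal learning curve is $(n/D)^{1-2\gamma}$ up to logarithms.

The range of the recovery theorem of [WZ] is therefore the best possible, while their scaling law can be improved in both range and exponent.

## 2 Setting

Fix $q\ge1$, $\gamma>0$ and $0<\varepsilon<q$, and let $d\to\infty$. Let $V\cong\mathbb R^D$ be the space of symmetric order-$q$ tensors on $\mathbb R^d$, so that $D=\binom{d+q-1}{q}$. For $x\sim\mathcal N(0,I_d)$, let $F(x)\in V$ be the normalized Hermite tensor, with $\mathbb E FF^\top=I_D$. Put $d_1=\lfloor d^\varepsilon\rfloor$.

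- **First layer:** $h_j(x)=\langle A_j,F(x)\rangle$, where $A_1,\dots,A_{d_1}\sim\mathcal N(0,I_D/D)$ are independent.
- **Second layer:** the weights are $\lambda_j=Z_\gamma z_jj^{-\gamma}$, with independent uniform signs $z_j$ and $Z_\gamma$ chosen so that $\sum_j\lambda_j^2=1$. We set
$$h^{(2)}=\sum_j\lambda_j(h_j^2-1)=F^\top MF-\sum_j\lambda_j,\qquad M=\sum_j\lambda_jA_jA_j^\top .$$
- **Output:** we observe $n$ independent pairs $(x_\mu,y_\mu)$ with $y_\mu=f_\star(x_\mu)=g(h^{(2)}(x_\mu))$.

This is the model of [WZ] up to an affine normalization of $h^{(2)}$. We call $M$ the *Gram matrix* and write $\mathrm{MSE}=\mathbb E_x(\hat f(x)-f_\star(x))^2$. Implicit constants depend only on fixed parameters. "With high probability" means with probability $1-o(1)$ over the teacher and the data.

### 2.1 The optimal overlap

**Definition 2.1.** The *optimal overlap* with the $k$-th feature is
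$$\Omega_k=\sup_{u}\mathbb E\langle u,A_k\rangle^2=\mathbb E\,\big\|\mathbb E[A_kA_k^\top\mid M,\lambda]\big\|_{\rm op},$$
where $u$ ranges over unit vectors that are functions of $(M,\lambda)$.

Given $(M,\lambda)$, the data are independent of the features. Hence $\Omega_k$ bounds the expected squared overlap of every estimator, for all $n$ and $g$, even if the estimator knows the weights.

A heuristic identifies the relevant scale. If $\lambda_j$ and $\lambda_l$ have the same sign, rotating the pair $(\sqrt{|\lambda_j|}A_j,\sqrt{|\lambda_l|}A_l)$ leaves $M$ unchanged. A rotation by a constant angle changes the log prior density by about $\sqrt D\,|\lambda_j/\lambda_l-1|$. For neighbours of $k$ this is of order $\sqrt D/k$.

### 2.2 The convex algorithm

For $q\ge2$, the target does not visibly determine $M$. For example, the identity $(x_1x_2)(x_3x_4)=(x_1x_3)(x_2x_4)$ gives a rank-four matrix $N$ with $F^\top NF\equiv0$ when $q=2$. Restricted isometry therefore fails even with infinite data. We show that the nuclear norm nevertheless selects $M$.

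**Definition 2.2.** For a symmetric matrix $N$ and $b\in\mathbb R$, let $f_{N,b}=F^\top NF+b$. The *convex estimator* is $\hat f=f_{\hat M,\hat b}$, where
$$(\hat M,\hat b)\in\arg\min_{N,b}\ \frac1n\sum_{\mu=1}^n|y_\mu-f_{N,b}(x_\mu)|+\tau\|N\|_*,\qquad \tau=(\log D)^{3/2}\sqrt{D/n}.$$
Its $k$-th feature $\hat u_k$ is a unit eigenvector of $\hat M$ whose eigenvalue is closest to $\sigma_k\lambda_k$, where
$$\sigma_k=1-\operatorname{Re}m\big(\lambda_k(1+\mathrm iD^{-1/2})\big),\qquad m(\xi)=\frac1D\sum_j\frac{\lambda_j}{\lambda_j-\xi}.$$

This is a semidefinite program of polynomial size. The weights are used only to decide which eigenvector is called the $k$-th.

### 2.3 Further Related work

**Hierarchical models and scaling laws.** The model of [WZ] extends that of Tabanelli et al. (2026). For linear features and noisy labels, the exponent $-1+1/(2\gamma)$ is Bayes-optimal (Defilippis et al., 2026), and Nguyen and Barbier (2026) derive it heuristically at extensive width. Both works take exactly orthonormal features, for which our obstruction does not arise. For $q=1$, the exponent $1-2\gamma$ is the familiar one from compressed sensing (Donoho, 2006). Defilippis et al. (2025) study that case by state evolution. Our contribution to the rates concerns $q\ge2$.

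**Sums of squares.** The rotational ambiguity of a sum of squares with equal weights is well known (Bafna et al., 2022; Maillard et al., 2024). Ottaviani and Teixeira Turatti (2024) prove that it is generically the only ambiguity for up to $d$ squares. Taveira Blomenhofer (2023) uses unique Gram matrices in decomposition algorithms. We recover the Gram matrix of $d^\varepsilon$ random signed squares for every $\varepsilon<q$, using a dual certificate in the sense of Candès and Recht (2009).

**Eigenvector overlaps.** Lorentzian overlap profiles are classical for sample covariance and deformed Wigner matrices (Ledoit and Péché, 2011; Allez et al., 2014). Benigni (2020) treats individual eigenvectors of deformed Wigner matrices through the eigenvector moment flow. The square-root scale also limits relative perturbation theory for polynomially decaying spectra (Jirak and Wahl, 2023). To bound all estimators, we need the profile conditionally on $M$, for all eigenvectors at once, with signed weights of polynomial condition number. Our use of infinitesimal rotations is related to the equivariant van Trees inequality of Wahl (2021).

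## 3 Main Theorems

### 3.1 Limits on the Recovery of the First Layer

**Theorem 3.1 (Optimal overlap).** Fix $\delta\in(0,1)$ and let $k\le d_1$.

1. **Recoverable features.** If $k\le\sqrt D/\log^2D$, then $\Omega_k=1-o(1)$.
2. **Unrecoverable features.** For every $k$, $\Omega_k\lesssim\sqrt D/k$.
3. **Exact asymptotics.** If $D^{1/2+\delta}\le k\le(1-\delta)d_1$, then
$$\Omega_k=(1+o(1))\,\frac{4\gamma^2}{\pi^2}\,\frac{D}{k^2}.$$

In particular, when $\varepsilon>q/2$, only a vanishing fraction of the features can be weakly recovered. No choice of algorithm or sample size extends [WZ, Theorem 3.1] to that range.

Part 3 comes from a description of the posterior.

**Theorem 3.2 (Posterior profile).** Let $k$ be as in part 3, and put $\Gamma_k=\pi k/(2\gamma D)$. There is $c>0$ such that, with probability $1-O(D^{-10})$, every eigenpair $(s,u)$ of $M$ with $s\ne0$ satisfies
$$\mathbb E[\langle u,A_k\rangle^2\mid M,\lambda]=\frac{1/D}{(s/\lambda_k-\sigma_k)^2+\Gamma_k^2}+O\Big(\frac{D^{1-c}}{k^2}\Big).$$

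**Sketch of the Proof.** Let $p_j$ be the posterior mean of $\langle u,A_j\rangle^2$. Integration by parts turns the eigenvector equation into
$$(s-\lambda_j)p_j\approx\frac1D\sum_{l\ne j}\lambda_l\,\frac{\lambda_lp_l-\lambda_jp_j}{\lambda_l-\lambda_j}.$$
The right side is a discrete Hilbert transform, so a Stieltjes transform in $j$ makes the equation algebraic. The complete proofs of both theorems are in Appendix B.

### 3.2 Matching Algorithm and Rates for the Generalization Error

**Theorem 3.3 (Exact recovery).** Let $g=\mathrm{id}$ and $Dd_1\log^4D\le n\le D^3$. Then $\hat M=M$ with high probability. In the ranges of parts 1 and 3 of Theorem 3.1,
$$\mathbb E\langle\hat u_k,A_k\rangle^2=(1-o(1))\,\Omega_k.$$

The upper limit on $n$ is harmless, since extra samples can be discarded.

**Theorem 3.4 (Optimal rates).** Let $g=\mathrm{id}$. There is $c>0$ such that the following hold for $D\log^{2q+4}D\le n\le cDd_1$.

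1. **Lower bound.** With high probability, any given estimator has
$$\mathrm{MSE}\gtrsim\begin{cases}(n/D)^{1-2\gamma},&\gamma>1/2,\\ 1/\log D,&\gamma=1/2,\\ 1,&\gamma<1/2.\end{cases}$$
2. **Upper bound.** If $\gamma>1/2$, the convex estimator has $\mathrm{MSE}\lesssim(\log D)^{8\gamma}(n/D)^{1-2\gamma}$ with high probability.

These two theorems are proved in Appendices C and D. The lower bound also shows that the sample size in Theorem 3.3 is optimal for exact recovery, up to logarithms.

**Remark 3.1.** Let $\varepsilon>q/2$, $\gamma>1/2$ and $n\ge D^{3/2+\delta}$. The optimal error is then polynomially smaller than $\sum_{k>\sqrt D}\lambda_k^2$. Thus the prediction error is not governed by the weight of the features that remain individually unrecovered.

## 4 Discussion and Future Directions

Feature recovery and function learning separate at index $\sqrt D$. Below it, each feature corresponds to one eigenvector of the Gram matrix. Above it, the best eigenvector captures a fraction of order $D/k^2$ of the feature, yet the learning curve keeps the same exponent.

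We do not compute $\Omega_k$ in the critical window $k\asymp\sqrt D$ or at the edge $k\sim d_1$. Nor do we find the smallest $n$ at which a given $\Omega_k$ is attained. Our algorithmic results use noiseless labels and the identity readout, and extending them to an unknown nonlinear readout remains open.

## A Preliminary Results

Write $L=\log D$, $\nu=d_1/D$ and $\alpha=L/\sqrt D$. Unlabelled matrix norms are operator norms. A quantity is *negligible* if it is $O(D^{-K})$ for every $K$.

### A.1 Standard tools

**(T1)** An $N\times p$ standard Gaussian matrix with $N\ge p$ has all singular values within $\sqrt p+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010).

**(T2)** A degree-$r$ polynomial $P$ in Gaussian variables satisfies $\|P\|_p\le(p-1)^{r/2}\|P\|_2$ for $p\ge2$. Consequently $\|P\|_2\lesssim\|P\|_1$ for fixed $r$ (Janson, 1997).

**(T3)** Independent centered matrices $X_j$ of size polynomial in $D$ satisfy
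$$\mathbb E\Big\|\sum X_j\Big\|\lesssim\sqrt{Lv}+L\big(\mathbb E\max_j\|X_j\|^2\big)^{1/2},$$
where $v=\max(\|\sum\mathbb EX_jX_j^\top\|,\|\sum\mathbb EX_j^\top X_j\|)$ (Tropp, 2016). For a Gaussian series the second term can be dropped (Tropp, 2015).

**(T4)** Put $\|f\|_n=\frac1n\sum_\mu|f(x_\mu)|$. For any function class and independent uniform signs $\epsilon_\mu$,
$$\mathbb E\sup_f\big|\|f\|_n-\|f\|_1\big|\le4\,\mathbb E\sup_f\Big|\frac1n\sum_\mu\epsilon_\mu f(x_\mu)\Big|$$
by symmetrization and contraction (Ledoux and Talagrand, 1991).

### A.2 Regular teachers

Let $A=[A_1,\dots,A_{d_1}]$, $\Lambda=\operatorname{diag}(\lambda)$ and $\mathbb E_M=\mathbb E[\,\cdot\mid M,\lambda]$. Call the signs *balanced* if $|\sum_{j\in J}z_j|\le L\sqrt{|J|}$ for every interval $J$. Define
$$\mathcal E=\Big\{\max_{j,l}|\langle A_j,A_l\rangle-\delta_{jl}|\le\alpha,\quad\|A^\top A-I\|\le5\sqrt\nu\Big\}.$$

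Call $(M,\lambda)$ *regular* if the signs are balanced and $\mathbb E_M[(1+\|A\|_F^4)\mathbf 1_{\mathcal E^c}]$ is at most the square root of its mean. That mean is negligible by Bernstein's inequality and (T1). By Hoeffding's and Markov's inequalities, regularity fails with negligible probability.

In Appendix B we divide $M$ and all weights by $\lambda_k$, so that $\lambda_k=1$. All coefficients that appear are then polynomially bounded. For regular teachers we may therefore omit the negligible contributions of $\mathcal E^c$.

Finally, $1-t^\gamma\ge\min(\gamma,1)(1-t)$ on $[0,1]$. So for $j\ne l$ and every real $\phi$,
$$|\lambda_j-e^{\mathrm i\phi}\lambda_l|\ge\big||\lambda_j|-|\lambda_l|\big|\gtrsim\max(|\lambda_j|,|\lambda_l|)\,\frac{|j-l|}{\max(j,l)}.\tag{A.1}$$

## B Analysis of the Posterior

### B.1 Two exact identities

For a unit vector $u=u(M,\lambda)$, put
$$a_j=\langle A_j,u\rangle,\qquad p_j=p_j(u)=\mathbb E_Ma_j^2,\qquad c_{jl}=\mathbb E_M\big[a_ja_l(\langle A_j,A_l\rangle-\delta_{jl})\big].$$
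In this appendix, "eigenvector" means a unit eigenvector of $M$ with nonzero eigenvalue, taken up to sign.

**Lemma B.1.** For every such $u$,
$$\lambda_lp_l-\lambda_jp_j=D(\lambda_l-\lambda_j)c_{jl}.\tag{B.1}$$
If $Mu=su$, then also
$$(s-\lambda_j)p_j=\sum_l\lambda_lc_{jl},\qquad\sum_j\lambda_jp_j=s.\tag{B.2}$$
Moreover $\Omega_k=\mathbb E\max_up_k(u)$, where the maximum is over eigenvectors.

**Proof.** Fix $\lambda$ and $j\ne l$. The linear flow $\dot A_j=\lambda_lA_l$, $\dot A_l=-\lambda_jA_j$ preserves Lebesgue measure and $M$, hence also $u$. For bounded $\phi$, the integral
$$\int\phi(M)\,a_j(t)a_l(t)\,e^{-D\|A(t)\|_F^2/2}\,dA$$
is therefore constant in $t$. Along the flow,
$$\tfrac{d}{dt}(a_ja_l)=\lambda_la_l^2-\lambda_ja_j^2,\qquad\tfrac d{dt}\tfrac12\|A\|_F^2=(\lambda_l-\lambda_j)\langle A_j,A_l\rangle.$$
Differentiating at $t=0$ gives (B.1). For (B.2), pair $Mu=su$ with $a_jA_j$ and with $u$, and apply $\mathbb E_M$.

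The nonzero eigenvalues of $M$ are almost surely simple, because the discriminant of $\Lambda A^\top A$ is a nonzero polynomial in $A$. By orthogonal invariance, the posterior of $A$ is invariant under the reflection along any eigenvector. Since $A_k\in\operatorname{range}M$, it follows that $\mathbb E_M[A_kA_k^\top]=\sum_up_k(u)uu^\top$. ∎

Let $A^+=(A^\top A)^{-1}A^\top$. For an eigenvector we have $a=A^\top u$ and $\Lambda a=sA^+u$. For a regular teacher, Cauchy–Schwarz and Parseval's identity then give
$$|c_{jl}|\le\alpha\sqrt{p_jp_l},\quad\sum_j|\lambda_j|p_j\le2|s|,\quad\sum_jp_j(u)=1+o(1),\quad\sum_up_j(u)=1+o(1).\tag{B.3}$$
Also $(1-\lambda_j/s)a_j=((A^\top-A^+)u)_j$, and $\|A^\top-A^+\|^2\lesssim\nu$ on $\mathcal E$. Hence
$$\sum p_j(u)\,\mathbf 1\{|1-\lambda_j/s|\ge1/5\}\lesssim\nu,\tag{B.4}$$
whether we sum over $j$ for fixed $u$ or over $u$ for fixed $j$.

### B.2 Proof of Theorem 3.1, parts 1 and 2

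**Part 1.** Fix a regular teacher. Let $J=\{j:|\lambda_j-1|\le1/2\}$, so that $j\asymp k$ on $J$. Define
$$\tilde\lambda_j=\lambda_j\Big(1-\frac1D\sum_{l\ne j}\frac{\lambda_l}{\lambda_l-\lambda_j}\Big).$$
For $j\in J$, the terms with $|\lambda_l-1|\le3/4$ contribute $O(kL/D)=o(1/k)$. The other terms contribute an $O(\nu)$-Lipschitz function of $\lambda_j$. Thus $|\tilde\lambda_j-\tilde\lambda_{j'}|\gtrsim|j-j'|/k$ on $J$.

Take an eigenpair with $|s-1|\le1/4$. For $j\in J$, equations (B.1)–(B.3) and (A.1) give
$$|s-\tilde\lambda_j|\,p_j=\Big|\lambda_jc_{jj}+\frac1D\sum_{l\ne j}\frac{\lambda_l^2p_l}{\lambda_l-\lambda_j}\Big|\le2\alpha p_j+\frac{Ck}D.$$
Let $j(u)$ minimize $|s-\tilde\lambda_j|$ over $J$. Since $\alpha=o(1/k)$,
$$p_j(u)\lesssim\frac{k^2}{D\,|j-j(u)|}\qquad(j\in J,\ j\ne j(u)).\tag{B.5}$$
These terms sum to $o(1)$. With (B.3) and (B.4), we get $p_{j(u)}(u)=1-o(1)$, and then $|s-\tilde\lambda_{j(u)}|=o(1/k)$. The last relation in (B.3) shows that $u\mapsto j(u)$ is injective.

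If no eigenvector had $j(u)=k$, then (B.4), (B.5) and injectivity would give $\sum_up_k(u)=o(1)$, contradicting (B.3). So some eigenvector has $p_k=1-o(1)$. Its eigenvalue is the one closest to $\sigma_k$, because
$$|\sigma_k-\tilde\lambda_k|\le D^{-3/2}\sum_{l\ne k}\frac{|\lambda_l|}{(\lambda_l-1)^2}\lesssim D^{-3/2}(k^2+d_1)=o(1/k).$$

**Part 2.** Since $\Omega_k\le1$, assume $k\ge\sqrt D$. Let $w=\lceil k/\sqrt D\rceil$ and $J=\{l\in[k-w,k):z_l=z_k\}$. With probability at least $1-e^{-w/8}$ we have $|J|\ge w/4$. Fix such signs, take any $u(M,\lambda)$, and let $P=\mathbb Ea_k^2$.

On $J$ we have $0\le\lambda_l-1\lesssim D^{-1/2}$. Sum (B.1) over $l\in J$ with $j=k$, and take expectations. Writing $A_J$ for the columns indexed by $J$, Cauchy–Schwarz gives
$$wP\lesssim\mathbb E\|A_J\|^2+\sqrt{DP}\,\big(\mathbb E\|A_J\|^2\|A_J^\top A_k\|^2\big)^{1/2}\lesssim1+\sqrt{wP}.$$
Hence $P\lesssim1/w$, and $\Omega_k\lesssim1/w+e^{-w/8}\lesssim\sqrt D/k$. ∎

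### B.3 Proof of Theorem 3.2

Decreasing $\delta$, assume $\delta<1/2$ and $\nu\le D^{-\delta}$. Write $\Gamma=\Gamma_k$. Fix $\theta\in(0,\delta)$, and choose $\kappa\in(0,1/8)$ such that $|t-1|\le4\kappa$ implies $|t^{-1/\gamma}-1|\le\theta$. In particular, $|\lambda_l-1|\le4\kappa$ implies $|l-k|\le\theta k$.

**Lemma B.2.** For balanced signs, there is a function $m^0$, analytic and $O(\nu)$ on $|\xi-1|<3\kappa$, such that $\operatorname{Im}m^0(1)=\Gamma$ and
$$|m(\xi)-m^0(\xi)|\lesssim\Gamma L\,(k\operatorname{Im}\xi)^{-1/2}\qquad(|\xi-1|\le2\kappa,\ \operatorname{Im}\xi\ge1/k).$$

**Proof.** The weights outside $[1-4\kappa,1+4\kappa]$ contribute to $m$ an analytic $O(\nu)$ function that is real on the real axis. Keep these terms, and replace the others by
$$\frac1D\int_{1-4\kappa}^{1+4\kappa}\frac{t\varrho(t)}{t-\xi}\,dt,\qquad\varrho(t)=\frac k{2\gamma}t^{-1-1/\gamma}.$$
Deforming the contour to the lower semicircle continues this integral from the upper half-plane to the disc, where it is $O(k/D)$. Its imaginary part at $1$ is $\pi\varrho(1)/D=\Gamma$.

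By balance, the number of weights in a subinterval $[t,t']$ is $\int_t^{t'}\varrho+O(L\sqrt{1+k(t'-t)})$. Integrate by parts, measuring this discrepancy from $\operatorname{Re}\xi$. The replacement error is at most a constant times
$$\frac LD\Big(\sqrt k+\int\frac{\sqrt{1+k|t-\operatorname{Re}\xi|}}{|t-\xi|^2}\,dt\Big)\lesssim\frac LD\sqrt{\frac k{\operatorname{Im}\xi}}.\qquad∎$$

**Lemma B.3.** For a regular teacher and any eigenpair, let $Q=\max_{|l-k|\le\theta k}p_l$. Then
$$\Big|p_k-\frac{1/D}{(s-\sigma_k)^2+\Gamma^2}\Big|\lesssim D^{-\delta/5}\Big(\frac D{k^2}+Q\Big).$$

**Proof.** Set $R=k^2Q/D$ and $\eta=D^{\delta/2}/k$, so that $\eta\sqrt D\le D^{-\delta/2}$. Put
$$\omega=e^{-\mathrm i\eta},\quad\zeta=e^{2\mathrm i\eta},\quad m_l=m(\lambda_le^{\mathrm i\eta}),\quad m_*=m(\zeta),\quad\beta=1-\overline{m_*}.$$
Call $l$ *near* if $|\lambda_l-1|\le\kappa$, and *far* otherwise. We have
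$$\sum_{l\text{ near}}\frac1{|\lambda_l-\zeta|}\lesssim kL,\qquad\frac{1+|\lambda_l|}{|\lambda_l-\zeta|}\lesssim1\quad(l\text{ far}).\tag{B.6}$$
By (A.1), $|m_l|+|m_*|\lesssim\nu L$ for all $l$. Lemma B.2 and Cauchy's estimate for the derivative of $m^0$ give
$$|m_l-m_*|\lesssim\nu|\lambda_l-\zeta|+\Gamma LD^{-\delta/4}\qquad(l\text{ near}).\tag{B.7}$$
Since $\eta\le D^{-1/2}\lesssim D^{-\delta}\Gamma$, they also give $\sigma_k=1+O(\nu)$, $\beta=1+O(\nu)$ and
$$|\operatorname{Im}m_*-\Gamma|+|\beta\zeta-\sigma_k-\mathrm i\Gamma|\lesssim\Gamma LD^{-\delta/4}.\tag{B.8}$$

**Step 1: An equation for the Stieltjes transform.** In the first equation of (B.2), multiply the $l$-th summand by
$$1=\frac{\lambda_l-\lambda_j}{\lambda_l-\omega\lambda_j}+\frac{(1-\omega)\lambda_j}{\lambda_l-\omega\lambda_j},$$
and apply (B.1) to the first piece. This gives the exact identity
$$(s-\lambda_j+\lambda_j\overline{m_j})\,p_j=\frac1D\sum_l\frac{\lambda_l^2p_l}{\lambda_l-\omega\lambda_j}+e_j,\qquad e_j=\sum_l\frac{(1-\omega)\lambda_j\lambda_l}{\lambda_l-\omega\lambda_j}\,c_{jl}.$$
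Multiply by $\lambda_j/(\lambda_j-\zeta)$ and sum over $j$. On the right, partial fractions give
$$\frac1D\sum_j\frac{\lambda_j}{(\lambda_j-\zeta)(\lambda_l-\omega\lambda_j)}=\frac{m_*-m_l}{\lambda_l-e^{\mathrm i\eta}}.$$
On the left, write
$$s-\lambda_j+\lambda_j\overline{m_j}=(s-\beta\zeta)-\beta(\lambda_j-\zeta)+\lambda_j(\overline{m_j}-\overline{m_*}).$$
Let $S=\sum_j\lambda_jp_j/(\lambda_j-\zeta)$. Using $\sum_j\lambda_jp_j=s$ and $|\lambda_l-e^{\mathrm i\eta}|\asymp|\lambda_l-\zeta|$, we obtain
$$|(s-\beta\zeta)S-\beta s|\lesssim\underbrace{\sum_l\frac{\lambda_l^2p_l\,|m_l-m_*|}{|\lambda_l-\zeta|}}_{(I)}+\underbrace{\sum_j\frac{|\lambda_je_j|}{|\lambda_j-\zeta|}}_{(II)}.$$

**Step 2: Bounding the errors.** Splitting into far and near indices and using (B.3), (B.6) and (B.7),
$$(I)\lesssim\nu L|s|+\nu+L^2D^{-\delta/4}R.$$
For $(II)$, the bounds (A.1) and (B.3) give
$$|e_j|\lesssim\alpha|\lambda_j|p_j+\alpha\eta\sum_{l\ne j}\frac{\max(j,l)}{|j-l|}\min(|\lambda_j|,|\lambda_l|)\sqrt{p_jp_l}.\tag{B.9}$$
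Since $\min(|\lambda_j|,|\lambda_l|)\sqrt{p_jp_l}\le|\lambda_j|p_j+|\lambda_l|p_l$, the far indices contribute at most a constant times
$$\sum_j|e_j|\lesssim\alpha(1+\eta d_1L)|s|\lesssim(\alpha+L^2\nu)|s|.$$
For near $j$, split (B.9) according to whether $|\lambda_l-1|\le4\kappa$. For the remaining $l$, the coefficient of $c_{jl}$ in $e_j$ is $O(\eta)$, and $\sum_l\sqrt{p_l}\lesssim\sqrt{d_1}$. Hence
$$|e_j|\lesssim\alpha\eta\big(kLQ+\sqrt{d_1Q}\big).$$
By (B.6), the near indices contribute $O(L^3\eta\sqrt D\,(R+\sqrt R))$. Altogether,
$$|(s-\beta\zeta)S-\beta s|\lesssim D^{-\delta/5}(1+|s|+R).$$
By (B.8), $|s-\beta\zeta|\gtrsim\Gamma(1+|s|)$. Also $\beta s/(s-\beta\zeta)=\beta+\beta^2\zeta/(s-\beta\zeta)$ and $\Gamma\lesssim\nu$. Applying (B.8) once more,
$$S=\frac1{s-\sigma_k-\mathrm i\Gamma}+O\Big(D^{-\delta/5}\,\frac{1+R}\Gamma\Big).\tag{B.10}$$

**Step 3: Extracting $p_k$.** By definition,
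$$\operatorname{Im}S-Dp_k\operatorname{Im}m_*=\operatorname{Im}\zeta\,\sum_j\frac{\lambda_j(p_j-p_k)}{|\lambda_j-\zeta|^2}.$$
By (B.1), $\lambda_j(p_j-p_k)=(\lambda_j-1)(Dc_{jk}-p_k)$. So the near indices contribute $O(\eta D\alpha Q\,kL)$, and the far ones contribute $O(\eta(1+d_1Q))$. Since $kQ\asymp R/\Gamma$ and $\eta d_1\le D^{-\delta}k$, equation (B.8) yields
$$\operatorname{Im}S=D\Gamma p_k+O\Big(D^{-\delta/5}\,\frac{1+R}\Gamma\Big).$$
Compare this with (B.10) and divide by $D\Gamma$. As $1/(D\Gamma^2)\asymp D/k^2$, the lemma follows. ∎

It remains to remove $Q$. Let $N=\lceil10/\delta\rceil+1$, and let $Q_t$ be the maximum of $p_l$ over $(1-\theta)^tk\le l\le(1+\theta)^tk$. Choose $\theta$ so small that Lemma B.3 applies, with $\delta/2$ in place of $\delta$, at every index in these windows for $t\le N$. Then
$$Q_t\lesssim D/k^2+D^{-\delta/10}Q_{t+1},\qquad Q_N\le2.$$
Iterating gives $Q_1\lesssim D/k^2+1/D\lesssim D/k^2$. A last application at $k$ proves Theorem 3.2. ∎

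### B.4 Proof of Theorem 3.1, part 3

Lemma B.1 and Theorem 3.2 give $\Omega_k\le(1+o(1))/(D\Gamma^2)$, which is the claimed value. The reverse inequality follows from Theorem 3.2 and the next lemma.

**Lemma B.4.** With high probability, $M$ has an eigenvalue within $O(\Gamma/\sqrt L)$ of $\sigma_k$.

**Proof.** Fix balanced signs. Let $t=\Gamma/L$ and $\xi=\sigma_k+\mathrm it$, so that $Dt^2\ge D^\delta$ for large $d$. Define
$$G=(M-\xi)^{-1},\quad G_l=(M-\lambda_lA_lA_l^\top-\xi)^{-1},\quad\mathsf g=\tfrac1D\operatorname{tr}G,\quad\mathsf g_l=A_l^\top G_lA_l.$$
The kernel of $M$ gives $\operatorname{Im}\mathsf g\gtrsim t$. Interlacing gives $|\operatorname{tr}(G-G_l)|\lesssim1/t$, and $\|G_l\|_F^2=\operatorname{Im}\operatorname{tr}G_l/t$. Apply (T2) to the quadratic form $\mathsf g_l$ in $A_l$. With high probability, for all $l$,
$$|\mathsf g_l-\mathsf g|\lesssim L^2\sqrt{\frac{\operatorname{Im}\mathsf g}{Dt}}+\frac1{Dt}=o(\operatorname{Im}\mathsf g).$$
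Put $w=-1/\mathsf g$. Cauchy–Schwarz gives $|\mathsf g|^2\le\operatorname{Im}\mathsf g/t$, so $\operatorname{Im}w\ge t$ and $|w|/\operatorname{Im}w\lesssim1/t$. The identity $A_l^\top GA_l=\mathsf g_l/(1+\lambda_l\mathsf g_l)$ now yields
$$|A_l^\top GA_l|\asymp\frac1{|\lambda_l-w|},\qquad\operatorname{Im}A_l^\top GA_l\asymp\frac{\operatorname{Im}w}{|\lambda_l-w|^2}.\tag{B.11}$$

Consider the trace identity
$$1+\xi\mathsf g=\frac1D\sum_l\lambda_lA_l^\top GA_l.$$
The at most two weights whose moduli are adjacent to $|w|$ contribute $O(1/(Dt))$. By (A.1), the others contribute $O(\nu L)$. Hence $w=1+o(1)$. Taking imaginary parts,
$$\operatorname{Im}w\lesssim t+\frac{\operatorname{Im}w}D\sum_l\frac{|\lambda_l|}{|\lambda_l-w|^2}\lesssim t+\nu\operatorname{Im}w+\frac kD,$$
so $\operatorname{Im}w\lesssim\Gamma$.

By balance, some $l$ has $|\lambda_l-\operatorname{Re}w|\lesssim L^2/k\le t$. For this $l$, on the event $\mathcal E$, (B.11) gives
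$$\frac1\Gamma\lesssim\operatorname{Im}A_l^\top GA_l\le\frac{2t}{\operatorname{dist}(\sigma_k,\operatorname{spec}M)^2}.\qquad∎$$

## C Construction of the Dual Certificate

View matrices on $V$ as tensors of order $2q$, and let $\operatorname{Sym}$ denote full symmetrization. By the Hermite product formula, the component of $f_{N,b}$ in the $2q$-th Wiener chaos has squared norm $\binom{2q}q\|\operatorname{Sym}N\|_F^2$. Hence
$$\|\operatorname{Sym}N\|_F\le\|f_{N,b}\|_2.\tag{C.1}$$

Let $\pi_\ell$ exchange the last $\ell$ row indices with the last $\ell$ column indices. Grouping permutations by the number of indices that change sides gives, for $X,X'\in V\otimes V$,
$$\tbinom{2q}q\langle X,\operatorname{Sym}X'\rangle=\sum_{\ell=0}^q\tbinom q\ell^2\langle X,\pi_\ell X'\rangle.\tag{C.2}$$
If $[u]$ denotes the $d^{q-\ell}\times d^\ell$ flattening of $u\in V$, then
$$\langle u\otimes u',\pi_\ell(v\otimes v')\rangle=\operatorname{tr}\big([u]^\top[v][u']^\top[v']\big).\tag{C.3}$$
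On symmetric matrices, write $\mathcal K=\frac12\binom{2q}q\operatorname{Sym}=I+\mathcal G$. The operator $\mathcal G$ collects the terms $1\le\ell\le q-1$ of (C.2).

Let $M_k=\sum_{j\le k}\lambda_jA_jA_j^\top$. For a symmetric $\Delta$, let $\Delta^\perp$ be its compression to $\ker M_k$, and put $T_k=\{\Delta:\Delta^\perp=0\}$.

**Lemma C.1.** Let $1\le k\le d_1$. With high probability, $\operatorname{Sym}$ is injective on $T_k$, and there is a fully symmetric $W$ with
$$W=\operatorname{sgn}(M_k)+W^\perp,\qquad\|W^\perp\|\le\tfrac12,\qquad\|W\|_F\lesssim\sqrt k.$$

**Proof.** We build $W$ on a larger random subspace. Let $r\sim D/L^4$ be even, so that $r\ge\max(5d_1,d^{q-1})$ for large $d$. Let $Y=[Y_1,\dots,Y_r]$ have independent $\mathcal N(0,I_D/D)$ columns. Write $\mathcal U$ for its range and $P$ for the projection onto $\mathcal U$. With high probability, $\frac12I\preceq Y^\top Y\preceq2I$. Let $T$ be the space of symmetric matrices whose compression to $\mathcal U^\perp$ vanishes, and let $P_T$ be the orthogonal projection onto $T$.

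**Step 1: $\mathcal K$ is nearly the identity on $T$.** Every $Z\in T$ equals $YB^\top+BY^\top$ with $B^\top=Y^+Z(I-P/2)$, and $\|B\|_F\lesssim\|Z\|_F$. Transposing one argument of $\langle\cdot,\pi_\ell\,\cdot\rangle$ replaces $\ell$ by $q-\ell$. It therefore suffices to bound $\langle YB^\top,\pi_\ell(YB'^\top)\rangle$ for $1\le\ell\le q-1$.

By (C.3), this is at most $\|N(Y,Y)\|\,\|B\|_F\|B'\|_F$ in modulus, where
$$N(Y,Y')_{(j,\mathbf b'),(j',\mathbf b)}=\sum_{\mathbf a\in[d]^{q-\ell}}Y_j[\mathbf a,\mathbf b]\,Y'_{j'}[\mathbf a,\mathbf b'].$$
The mean of $N(Y,Y)$ is block diagonal, with norm at most $d^{q-\ell}/D\lesssim1/d$. Let $Y'$ be an independent copy of $Y$. Jensen's inequality and the rotation $(Y\pm Y')/\sqrt2$ give
$$\mathbb E\|N(Y,Y)-\mathbb EN(Y,Y)\|\le\mathbb E\|N(Y,Y)-N(Y',Y')\|\le2\,\mathbb E\|N(Y,Y')\|.$$

Each $Y_j$ is the symmetrization of a tensor with independent $\mathcal N(0,1/D)$ entries. By Jensen's inequality again, we may replace $Y$ and $Y'$ on the right by these unsymmetrized tensors. After reordering columns, $N(Y,Y')$ becomes $\sum_{\mathbf a}X_{\mathbf a}\otimes X_{\mathbf a}'^\top$, with independent $r\times d^\ell$ Gaussian factors. In (T3), both $v$ and $(\mathbb E\max\|\cdot\|^2)^{1/2}$ are $O(r/D)$. Thus $\mathbb E\|N(Y,Y)\|\lesssim L^{-3/2}$, and $\|P_T\mathcal GP_T\|\le1/L$ with high probability.

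On this event $\operatorname{Sym}$ is injective on $T$, and $(P_T\mathcal KP_T)^{-1}=I+\mathcal H$ on $T$ with $\|\mathcal H\|\le2/L$. For $Z\in T$, put $\mathcal LZ=\mathcal K(Z+\mathcal HZ)$. This tensor is fully symmetric, and
$$\|\mathcal LZ\|_F\lesssim\|Z\|_F,\qquad\mathcal LZ-Z=(I-P)\,\mathcal G(Z+\mathcal HZ)\,(I-P).\tag{C.4}$$

**Step 2: Contraction bounds.** An orthonormal basis $(u_j)$ of $V$ satisfies
$$\sum_j[u_j]^\top[u_j]\preceq d^{q-\ell}I,\qquad\sum_j[u_j][u_j]^\top\preceq d^\ell I.$$
With high probability, both bounds improve by a factor $O(r/D)$ for an orthonormal basis of $\mathcal U$. Indeed, stacking the matrices $[Y_j]$ gives an average of $q!$ Gaussian matrices of size $rd^{q-\ell}\times d^\ell$. By (T1) its squared norm is $O(rd^{q-\ell}/D)$, and $P\preceq2YY^\top$. The second bound is the first with $q-\ell$ in place of $\ell$.

For a unit $v\in V$, let $\Phi_v(Z)=\mathcal G(Z)v$. By (C.3), $\Phi_v$ extends linearly to $V\otimes V$ with
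$$\|\Phi_v(u\otimes u')\|\lesssim\sum_{\ell=1}^{q-1}\big\|[u'][v]^\top[u]\big\|_F.$$
For any two families of tensors,
$$\sum_{j,j'}\big\|[u'_{j'}][v]^\top[u_j]\big\|_F^2\le\Big\|\sum_{j'}[u'_{j'}]^\top[u'_{j'}]\Big\|\,\Big\|\sum_j[u_j][u_j]^\top\Big\|.$$
Since $T\subset\mathcal U\otimes V+V\otimes\mathcal U$, we obtain, uniformly in $v$,
$$\|\Phi_v|_{\mathcal U\otimes\mathcal U}\|_{\rm HS}^2\lesssim r^2/D,\qquad\|\Phi_v|_T\|_{\rm HS}^2\lesssim r.\tag{C.5}$$

**Step 3: A Gaussian test matrix.** Fix $\mathcal U$ satisfying Steps 1 and 2. Let $(E_j)$ be an orthonormal basis of the symmetric matrices on $\mathcal U$. Let $\Theta=r^{-1/2}\sum_j\xi_jE_j$ with independent standard Gaussian $\xi_j$, so that $\Theta$ is a GOE matrix on $\mathcal U$. By (C.5), the Gaussian series $\mathcal G(\Theta+\mathcal H\Theta)$ has variance parameter
$$\sup_{\|v\|=1}\frac1r\sum_j\|\Phi_v(E_j+\mathcal HE_j)\|^2\lesssim\frac rD+\|\mathcal H\|^2\lesssim L^{-2}.$$
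So (T3) and (C.4) give $\mathbb E\|\mathcal L\Theta-\Theta\|\lesssim L^{-1/2}$.

**Step 4: Passing to sign matrices.** Let $(v_j)$ be a uniformly random orthonormal basis of $\mathcal U$. For $t\in\mathbb R^r$, put $Z_t=\sum_jt_jv_jv_j^\top$ and $\psi(t)=\mathbb E\|\mathcal LZ_t-Z_t\|$. Then $\psi$ is a permutation-invariant seminorm, and Step 3 says that $\mathbb E\psi(\operatorname{spec}\Theta)\lesssim L^{-1/2}$.

Let $t^0$ have $r/2$ entries $1$ followed by $r/2$ entries $-1$. Average the sorted spectrum of $\Theta$ within each half, and take expectations. By symmetry and the semicircle law, the result is $c_rt^0$ with $c_r\gtrsim1$. Convexity gives $\psi(t^0)\lesssim L^{-1/2}$. Since $r$ is even, the polytope $\{t\in[-1,1]^r:\sum_jt_j=0\}$ has the permutations of $t^0$ as its vertices. The same bound therefore holds on the whole polytope.

Take $t_j=z_j$ for $j\le k$, and $t_j=-(r-k)^{-1}\sum_{l\le k}z_l$ for $j>k$. This vector has zero sum, its last $r-k$ entries have modulus at most $1/4$, and $\|t\|^2\le2k$. By Markov's inequality, $W=\mathcal LZ_t$ satisfies $\|W-Z_t\|\le1/4$ with high probability.

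By orthogonal invariance and Sylvester's law of inertia, $\operatorname{sgn}(M_k)$ has the law of $\sum_{j\le k}z_jv_jv_j^\top$. Couple them to be equal. Then $T_k\subset T$, and (C.4) gives all the claimed properties. ∎

## D Derivation of the Rates

### D.1 Proof of Theorem 3.3 and of the upper bound

Let $DL^{2q+4}\le n\le D^3$ and $k=\min(d_1,\lfloor n/(DL^4)\rfloor)$.

**Lemma D.1.** There is $c_0>0$ such that, with high probability, every $f=f_{\Delta,b}$ satisfies
$$\|f\|_n\ge c_0\|f\|_2-L\sqrt{D/n}\,\|\Delta^\perp\|_*.$$

**Proof.** Fix the teacher. Let $\Pi$ be the $L^2$ projection onto $\mathcal T=\{f_{Z,b}:Z\in T_k,\ b\in\mathbb R\}$, a space of dimension at most $kD+1$. Define $\Xi=(I-\Pi)[FF^\top]$ entrywise. Then $f=\Pi f+\langle\Delta^\perp,\Xi\rangle$. For a unit vector $v$, Pythagoras' theorem and (T2) give
$$\mathbb E\|\Xi v\|^2\le\mathbb E\,\|F\|^2\langle F,v\rangle^2\lesssim D.$$
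Hence $\mathbb E\|\Xi\|_F^2\lesssim D^2$, and (T2) with $p=L$ gives $\mathbb E\max_\mu\|\Xi(x_\mu)\|^2\lesssim L^{2q}D^2$. By (T3),
$$\mathbb E\Big\|\frac1n\sum_\mu\epsilon_\mu\Xi(x_\mu)\Big\|\lesssim\sqrt{DL/n}.$$
The unit ball of $\mathcal T$ has Rademacher average $O(\sqrt{kD/n})$.

Apply (T4) to the functions $\phi+\langle\Delta',\Xi\rangle$ with $\phi\in\mathcal T$ and $\sqrt{kD/n}\,\|\phi\|_2+\sqrt{DL/n}\,\|\Delta'\|_*\le1$. The expected supremum is $O(1)$. By Markov's inequality and homogeneity, with high probability every $f$ satisfies
$$\|f\|_n\ge\|f\|_1-\sqrt L\Big(\sqrt{kD/n}\,\|f\|_2+\sqrt{DL/n}\,\|\Delta^\perp\|_*\Big).$$
Conclude with $kD/n\le L^{-4}$ and $\|f\|_1\gtrsim\|f\|_2$. ∎

Write $f_\star=f_k+f_{>k}$, where $f_{>k}=\sum_{j>k}\lambda_j(h_j^2-1)$. Put $\Delta=\hat M-M_k$ and $f=\hat f-f_k$. Comparing the objective at $\hat f$ and at $f_k$ gives
$$\|f\|_n\le2\|f_{>k}\|_n+\tau\big(\|M_k\|_*-\|\hat M\|_*\big).$$
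The subgradient inequality for the nuclear norm, Lemma C.1 and (C.1) give
$$\|\hat M\|_*-\|M_k\|_*\ge\langle W,\Delta\rangle+\tfrac12\|\Delta^\perp\|_*\ge-C\sqrt k\,\|f\|_2+\tfrac12\|\Delta^\perp\|_*.$$
Here we used $\langle W,\Delta\rangle=\langle W,\operatorname{Sym}\Delta\rangle$. Since $\tau\sqrt k\le L^{-1/2}$ and $L\sqrt{D/n}=o(\tau)$, Lemma D.1 yields
$$\frac{c_0}2\|f\|_2+\frac\tau4\|\Delta^\perp\|_*\le2\|f_{>k}\|_n.\tag{D.1}$$

**Exact recovery.** If $n\ge Dd_1L^4$, then $k=d_1$ and $f_{>k}=0$. By (D.1) and (C.1), $\Delta\in T_k$ and $\operatorname{Sym}\Delta=0$. Hence $\Delta=0$ by Lemma C.1.

The event $\{\hat M=M\}$ depends only on $(M,\lambda)$ and the inputs, so conditioning on it does not change the posterior given $(M,\lambda)$. By Sections B.2 and B.4, with high probability the eigenvector of $M$ selected in Definition 2.2 has $p_k=(1+o(1))\Omega_k$. This proves Theorem 3.3.

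**Rate.** The random signs give $\mathbb E\|f_{>k}\|_n^2\le\mathbb E\|f_{>k}\|_2^2\lesssim\sum_{j>k}\lambda_j^2$. By (D.1) and Markov's inequality, $\mathrm{MSE}\lesssim L\sum_{j>k}\lambda_j^2$ with high probability. For $\gamma>1/2$ this is $O(Lk^{1-2\gamma})$, which proves part 2 of Theorem 3.4. ∎

### D.2 Proof of the lower bound

Let $t\to\infty$ be an integer with $C_0n/D\le t\le d_1/2$, where $C_0$ is a large constant. We show that $\mathrm{MSE}\gtrsim t\lambda_t^2$ with high probability. Part 1 of Theorem 3.4 follows by taking $t=\lceil C_0n/D\rceil$ when $\gamma>1/2$, and $t=\lfloor d_1/2\rfloor$ otherwise.

**Step 1: A linear submodel.** With high probability, at least $t/5$ of the pairs $(2j-1,2j)$ with $t/2<j\le t$ have opposite signs. For such a pair, write the weights as $a^2$ and $-a'^2$ with $a,a'>0$, and the corresponding features as $A_+$ and $A_-$. The vectors
$$B_j=\frac{aA_++a'A_-}{\sqrt{a^2+a'^2}},\qquad\xi_j=\frac{a'A_+-aA_-}{\sqrt{a^2+a'^2}}$$
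are independent $\mathcal N(0,I_D/D)$, and
$$a^2\langle A_+,F\rangle^2-a'^2\langle A_-,F\rangle^2=(a^2-a'^2)\langle B_j,F\rangle^2+w_j\langle B_j,F\rangle\langle\xi_j,F\rangle,$$
where $w_j=2aa'\asymp|\lambda_t|$.

Reveal the signs, the vectors $B_j$ and all features outside these pairs. The labels are then $n$ affine functions of $\xi=(\xi_j)$. The posterior of $\xi$ is Gaussian with covariance $P/D$, where $P$ is a projection of corank at most $n$.

**Step 2: The remaining variance.** Up to a constant factor, the $2q$-th chaos coefficient of $f_\star$ is a known tensor plus
$$\mathcal A\xi=\operatorname{Sym}\sum_jw_jB_j\otimes\xi_j.$$
By (T1), with high probability the matrix $[B_j]$ has all singular values in $[1/2,2]$. Then $\|\mathcal A\|^2\lesssim\lambda_t^2$.

By (C.3), every term of (C.2) is nonnegative when $X=X'=u\otimes u'$. Hence $\|\operatorname{Sym}(u\otimes u')\|_F^2\ge\binom{2q}q^{-1}\|u\|^2\|u'\|^2$, and $\|\mathcal A\|_{\rm HS}^2\gtrsim tD\lambda_t^2$. For $C_0$ large enough,
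$$\|\mathcal AP\|_{\rm HS}^2\ge\|\mathcal A\|_{\rm HS}^2-n\|\mathcal A\|^2\gtrsim tD\lambda_t^2.$$

Under the posterior, the squared distance from $\mathcal A\xi$ to its mean therefore has expectation $\gtrsim t\lambda_t^2$ and relative variance $O(1/(tD))$. It exceeds half its expectation with probability $1-o(1)$. A Gaussian measure gives no ball more mass than the ball of the same radius centered at its mean (Anderson, 1955). So the same lower bound holds for the distance from $\mathcal A\xi$ to any estimate. Projecting $\hat f-f_\star$ onto the $2q$-th chaos gives $\mathrm{MSE}\gtrsim t\lambda_t^2$. ∎
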